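# Worst-Case Convergence of Dinkelbach's Procedure: sharp bounds for 0-1 fractional programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations Dinkelbach's procedure can take when it optimizes a ratio of two linear functions with real coefficients over an arbitrary subset of $\{0,1\}^n$. The best bound known to us for the unmodified procedure was $O(n^2\log n)$. The order $O(n\log n)$ had been reached only by adding a look-ahead step.

We find the worst case, including its leading constant, in two settings. a) With coefficients of any sign and a denominator positive on the feasible set, it is $\frac14 n\log_2 n\pm O(n\log\log n)$. b) When the denominator has nonnegative coefficients, it is $(\frac12+o(1))\,n\log_2 n/\log_2\log_2 n$. We also show that look-ahead does not improve the worst-case order, and that ratios of polynomials of fixed degree $D$ have worst case $\Theta(n^D\log n)$. Finally, the known $O(n^2)$ bound for a submodular numerator over a linear denominator with mixed signs is tight, already for cut functions.

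## 1 Introduction

The subject of this paper is the speed of convergence of *Dinkelbach's procedure* [4, 8], also called the discrete Newton method. To minimize a ratio $P/Q$, the procedure minimizes $P-\lambda Q$, resets $\lambda$ to the ratio of the solution found, and repeats. Thus any solver for an additive score also optimizes a normalized score, and the price is the number of iterations.

Silaghi [13] arrived at this procedure in keyword spotting, where $P$ is the cost of a path in a Hidden Markov Model (HMM), $Q$ is its length, and $\lambda$ is a re-estimated filler score. He proved convergence within $N$ cycles on $N$ frames, using the fact that the paths shrink. He then wrote the task as a 0-1 fractional program in $n$ variables over a restricted feasible set $W$, and quoted for such programs the bound of $n+1$ iterations from Picard and Queyranne [10]. That bound rests on the iterates being nested, which a restricted feasible set need not allow. This raises the question of what the true bound is for arbitrary $W$.

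Radzik [11, 12] showed that for linear $P$ and $Q$ it is polynomial in $n$, whatever the coefficients, and obtained $O(n^2\log^2 n)$. Wang, Yang and Zhang [14] lowered this to $O(n^2\log n)$. Dadush, Koh, Natura and Végh [3] reached $O(n\log n)$ for a different algorithm, which tries a doubled step in each iteration. For submodular $P$ and linear $Q$ over the whole cube, Goemans, Gupta and Jaillet [5] proved a bound of $n^2+O(n\log^2 n)$. We know of no earlier matching lower bound for any of these results.

Here we settle the linear case asymptotically and the other cases up to constant factors (logarithms are in base 2).

| Numerator and denominator | Feasible set | Worst-case iterations |
|---|---|---|
| linear | any $W\subseteq\{0,1\}^n$ with $Q>0$ | $\frac14 n\log n\pm O(n\log\log n)$ |
| linear, $Q$ with nonnegative coefficients | same | $(\frac12+o(1))\frac{n\log n}{\log\log n}$ |
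| polynomials of fixed degree $D$ | same | $\Theta(n^D\log n)$ |
| submodular $P\ge0$, linear $Q$ with mixed signs | $\{0,1\}^n$, ratio taken where $Q>0$ | $\Theta(n^2)$, upper bound from [5] |

The upper bounds of the first three rows come from one observation. The values of $(P,Q)$ at three consecutive iterates satisfy a linear recurrence with small coefficients. This forces the linear dependencies among the iterates to have a large volume, while integrality keeps that volume small.

## 2 Measures and Notations

A fractional program asks for the minimum of $P(x)/Q(x)$ over a finite set $W$. Unless stated otherwise, $Q>0$ on $W$. Maximization is covered by negating $P$. The program is *linear* if $P(x)=c\cdot x$ and $Q(x)=d\cdot x$ with $c,d\in\mathbb R^n$. The *gain* of $x$ at $\lambda$ is
$$G_\lambda(x)=\lambda Q(x)-P(x).$$

```
procedure Dinkelbach(W, P, Q, x)
    repeat
        λ = P(x)/Q(x);
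        y = a point of W with the largest gain at λ;
        if that gain is 0 then return (x, λ);
        x = y;
```
Algorithm 1: Dinkelbach's procedure. Ties are broken arbitrarily.

A *run of length $T$* is a sequence $x_0,\dots,x_T$ of successive values of $x$. A complete run of length $T$ makes $T+1$ calls to the solver. We write
$$g_i=Q(x_i),\qquad \lambda_i=\frac{P(x_i)}{g_i},\qquad h_i=G_{\lambda_{i-1}}(x_i)=g_i(\lambda_{i-1}-\lambda_i)>0,$$
where $h_i$ is defined for $i\ge1$. For $1\le i<T$ we set
$$\alpha_i=h_{i+1}/h_i,\qquad \beta_i=g_{i+1}/g_i .$$

Let $T(n)$ be the greatest length of a run over all linear programs with $W\subseteq\{0,1\}^n$ and all starting points. Let $T^+(n)$ be the same maximum restricted to $d\ge0$.

Our upper bounds hold for every rule for breaking ties. In our lower bounds no ties occur. Adding a multiple of $Q$ to $P$ shifts all the $\lambda_i$ equally and preserves the run, so the initial value $\lambda_0$ can be prescribed freely in the linear case.

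## 3 Background

We use two known tools. Their short proofs are included in the Appendix.

### 3.1 Progress of one iteration

**Lemma 1 (Radzik's inequality [11, 12])** *In every run, $\alpha_i+\beta_i\le1$ for $1\le i<T$. In particular $\alpha_i,\beta_i\in(0,1)$ and $\alpha_i\beta_i\le\frac14$.*

Earlier analyses combine this with a lemma of Goemans (see [12]): a geometrically decreasing sequence of positive signed subset sums of $n$ reals has $O(n\log n)$ terms. For the unmodified procedure, the quantities that decrease geometrically are bilinear in $c$ and $d$, which is the source of the factor $n^2$. We do not use Goemans' lemma.

### 3.2 Coin-weighing vectors

Let $\nu(a)$ be the number of ones in the binary expansion of $a$. The following construction is Lindström's [9], restated in the form that we need.

**Lemma 2 (many scales from few variables)** *Fix $q\ge2$. There are vectors $y(a,z)\in\{0,1\}^q$, for integers $1\le a<q$ and $1\le z\le2^{\nu(a)-1}$, and a vector $w_R\in\mathbb Z^q$ for each positive integer $R$, such that*
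$$w_R\cdot y(a,z)=R^a\,(z+O(1/R))\qquad\text{as } R\to\infty .$$
*Moreover, $\sum_{a<q}\nu(a)\ge\frac q2\log q-q$.*

Related constructions give large weights for threshold gates [1, 6]. They also underlie an example of Goldmann showing that Goemans' lemma is tight (see [5]). Such an example gives a long sequence of subset sums. We need in addition that Algorithm 1 visits every term of the sequence.

## 4 Linear Ratios

Let $p_i=(P(x_i),Q(x_i))\in\mathbb R^2$.

**Lemma 3 (three-term recurrence)** *In every run, for $1\le i\le T-2$,*
$$v_i\,p_i-u_i\,p_{i+1}+p_{i+2}=0,\qquad\text{where } u_i=\alpha_{i+1}+\beta_{i+1},\quad v_i=\beta_i\,\alpha_{i+1}. \tag{1}$$

Lemma 1 says that all coefficients in (1) are at most 1 in absolute value, and that the $v_i$ are at most $\frac14$ in geometric mean, up to boundary terms. The next lemma shows that integer vectors cannot sustain such a recurrence for long.

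**Lemma 4 (volume of the dependencies)** *Consider a run of a linear program with $W\subset\mathbb Z^n$ and $\|x\|_2^2\le k$ on $W$. Let $r$ be the rank of $x_1,\dots,x_T$, and assume $T>r$ and $T\geq 2$. Then there is a set $I\subseteq\{1,\dots,T-2\}$ with $|I|=T-r$ and*
$$\prod_{i\in I}\frac1{\beta_i\,\alpha_{i+1}}\;\le\;3^r\left(\frac{Tk}{r}\right)^{r/2}. \tag{2}$$

Bounding the volume of a kernel by a Gram determinant is familiar from Siegel's lemma [2]. The new step is the lower bound on that volume obtained from (1).

**Theorem 1** *If $W\subset\mathbb Z^n$ and $\|x\|_2^2\le k$ on $W$, then every run of every linear program on $W$ has length*
$$T\le \frac n4\log k+\frac n4\log(4+\log k)+3n .$$

**Theorem 2** *For every sufficiently large $n$ there is a linear program with $W\subseteq\{0,1\}^n$ that has a run of length $\frac14n\log n-O(n\log\log n)$.*

All four statements are proved in the Appendix. Taking $k=n$ in Theorem 1 gives our main result.

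**Corollary 2.1** $T(n)=\frac14\,n\log n\pm O(n\log\log n)$.

The constant has a simple reading. At best, each iteration halves both $g_i$ and $h_i$, which uses up two bits of precision. The determinants of 0-1 matrices of order $n$ supply about $\frac12n\log n$ bits.

### 4.1 Relation with look-ahead

After a step from $\lambda$ to $\lambda'$, the method of [3] also calls the solver at $2\lambda'-\lambda$. It moves there if the largest gain is still positive. By Theorem 1, its $O(n\log n)$ guarantee holds without these extra calls. The extra calls also cannot improve the order of the guarantee.

**Corollary 2.2** *The look-ahead method takes $\Omega(n\log n)$ iterations on some linear programs with $W\subseteq\{0,1\}^n$.*

The proof, a variant of that of Theorem 2, is in the Appendix.

## 5 Nonnegative Denominators

In many applications $Q$ is a sum of lengths or durations. The denominator then cannot fall by a constant factor more than $O(n)$ times. The following lemma is a quantitative form of this fact.

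**Lemma 5 (slow denominators)** *For a linear program with $W\subseteq\{0,1\}^n$ and $d\ge0$, every run satisfies $\sum_{i=1}^{T-1}(1-\beta_i)\le2n$.*

In a long run, most of the $\alpha_i$ must therefore be small, and (2) allows fewer iterations.

**Theorem 3** $\displaystyle T^+(n)=\Big(\frac12+o(1)\Big)\frac{n\log n}{\log\log n}$. *The lower bound is attained with all entries of $d$ strictly positive.*

**Corollary 3.1** *For arbitrary feasible sets $W$, no bound of the form $O(n)$ holds, even for maximizing a ratio of linear functions whose coefficients are all positive.*

**Proof.** Take the program of Theorem 3 and replace $P$ by $\mu Q-P$, with $\mu$ so large that all coefficients are positive. Maximizing the new ratio produces the same run. □

So the bound $n+1$ does not hold in the generality in which it is quoted in [13, Section 4.1]. The bound of $N$ cycles in [13] has an independent proof and is unaffected.

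## 6 Polynomial and Submodular Ratios

The programs in [10, 13] allow polynomial $P$ and $Q$.

**Theorem 4** *Fix $D\ge1$. Over all $W\subseteq\{0,1\}^n$ and all real polynomials $P,Q$ of degree at most $D$ with $Q>0$ on $W$, the greatest length of a run is $\Theta(n^D\log n)$.*

Next let $W$ be the whole cube, let $P\ge0$ be submodular, and let $Q$ be linear with coefficients of both signs. We minimize $P/Q$ over the points with $Q>0$. This is the line search problem in a submodular polyhedron [5]. Algorithm 1 applies as written: all its values of $\lambda$ are nonnegative, so a point with $Q\le0$ never has positive gain.

**Theorem 5** *For every odd $n\ge3$ there are a directed graph on $n$ vertices with positive capacities, and integer vertex weights, with the following property. If $P(S)$ is the capacity of the arcs leaving $S$ and $Q(S)$ is the weight of $S$, then Algorithm 1, over all vertex sets $S$, has a run of length $(n^2-1)/4$.*

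Cut functions are nonnegative and submodular. Hence the bound $n^2+O(n\log^2n)$ of [5] is tight up to a constant factor.

### 6.1 Relation with keyword spotting

Consider an HMM with $L$ states and $E$ transitions, and an utterance of $N\ge2$ frames. A keyword path is a 0-1 vector indexed by the nodes and arcs of the trellis, and it has at most $2N$ ones. Suppose that the segment length is replaced by a sum of arbitrary positive weights on the visited nodes. An iteration is still one Viterbi pass, but the paths need no longer shrink. Theorem 1 nevertheless gives convergence in $O((L+E)N\log N)$ cycles.

With the ordinary length, the bound of $N$ cycles in [13] is attained. Take a one-state keyword with a free self-transition, and let frame $j$ cost $j!$. For $j\ge2$, the mean cost of the first $j$ frames lies strictly between $(j-1)!$ and $j!$. Starting from the whole utterance, each cycle therefore removes exactly one frame.

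## 7 Conclusions

For linear ratios over arbitrary subsets of $\{0,1\}^n$, the worst case of Dinkelbach's procedure is asymptotic to $\frac14n\log n$. With nonnegative denominator coefficients it is asymptotic to $\frac12n\log n/\log\log n$. Look-ahead does not improve the order in the general linear case. The worst-case order is $n^D\log n$ for fixed degree $D$, and $n^2$ for submodular line search.

The feasible sets in Theorems 2–4 are built for the purpose. Our results do not give the exact order for particular families, such as all paths or all cycles of a graph. The leading constant for submodular line search also remains open.

## A Appendix

**Lemma 1 (Radzik's inequality)** $\alpha_i+\beta_i\le1$.

**Proof.** The point $x_i$ has the largest gain at $\lambda_{i-1}$, so
$$h_i\ge g_{i+1}(\lambda_{i-1}-\lambda_{i+1})=g_{i+1}\frac{h_i}{g_i}+h_{i+1}.$$
Divide by $h_i$. □

**Lemma 2 (many scales from few variables)** *$w_R\cdot y(a,z)=R^a(z+O(1/R))$, and $\sum_{a<q}\nu(a)\ge\frac q2\log q-q$.*

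**Proof.** Index the coordinates by $0,\dots,q-1$, and identify each integer with the set of positions of its binary ones. Note that $b\subseteq a$ implies $b\le a$. Define
$$\varphi_a(y)=\sum_{b\subseteq a}(-1)^{|b|}y_b,\qquad w_R\cdot y=\sum_{a=1}^{q-1}R^a\varphi_a(y).$$
The set $a$ has $2^{\nu(a)-1}$ subsets of even size. Choose a family $Z$ of $z$ of them, and let $y=y(a,z)$ have $y_b=1$ exactly when $b\cap a\in Z$. Then $\varphi_a(y)=z$.

If $a'>a$, some position belongs to $a'$ and not to $a$. Toggling it pairs the subsets of $a'$ into terms with equal values of $y$ and opposite signs, so $\varphi_{a'}(y)=0$. The terms with $a'<a$ contribute $O(R^{a-1})$.

Finally, for $0\le j\le\lfloor\log q\rfloor$, at least $(q-2^j)/2$ of the integers below $q$ have a one in position $j$. Summing over $j$ gives the last claim. □

**Lemma 3 (three-term recurrence)** $v_ip_i-u_ip_{i+1}+p_{i+2}=0$.

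**Proof.** It suffices to check the identity under the two independent functionals $Q$ and $P-\lambda_{i+1}Q$. The first gives
$$\beta_i\alpha_{i+1}g_i-(\alpha_{i+1}+\beta_{i+1})g_{i+1}+g_{i+2}=0 .$$
The second takes the values $g_i(\lambda_i-\lambda_{i+1})=h_{i+1}/\beta_i$, $0$ and $-h_{i+2}$ at $p_i$, $p_{i+1}$ and $p_{i+2}$. It therefore gives $\alpha_{i+1}h_{i+1}-h_{i+2}=0$. □

**Lemma 4 (volume of the dependencies)** *Inequality (2) holds for some $I\subseteq\{1,\dots,T-2\}$ with $|I|=T-r$.*

**Proof.** Let $J$ be the set of $j\in\{1,\dots,T\}$ with $x_j\notin\operatorname{span}(x_{j+1},\dots,x_T)$, and let $I$ be its complement. Then $|J|=r$. The vectors $p_{T-1}$ and $p_T$ are independent because $\lambda_{T-1}\ne\lambda_T$. Hence $T-1,T\in J$ and $r\ge2$.

For $i\in I$, the vector $x_i$ is a unique combination of the $x_j$ with $j\in J$, and only indices $j>i$ occur in it. Write this as a dependency $\sum_j A_{ji}x_j=0$ with $A_{ii}=1$. We obtain a matrix $A$ with $T$ rows and with columns indexed by $I$. The first nonzero entry of column $i$ is a 1 in row $i$. We bound $\det(A^\top A)$ from both sides.

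*Upper bound.* Choose $r$ independent rows of the matrix with columns $x_1,\dots,x_T$, and call the resulting $r\times T$ matrix $Y$. Its column submatrix $Y_J$ is integer and invertible, so $|\det Y_J|\ge1$. Put $M=Y_J^{-1}Y_I$. The rows of $A$ indexed by $I$ form the identity, and those indexed by $J$ form $-M$. Therefore
$$\det(A^\top A)=\det(\mathrm{Id}+M^\top M)=\det(\mathrm{Id}+MM^\top)=\frac{\det(YY^\top)}{(\det Y_J)^2}\le\Big(\frac{Tk}{r}\Big)^r. \tag{3}$$
The last step uses $\operatorname{tr}(YY^\top)\le Tk$ and the inequality of arithmetic and geometric means for the eigenvalues.

*Lower bound.* Let $B$ be the $T\times(T-2)$ matrix whose column $i$ has the entries $v_i,-u_i,1$ in rows $i,i+1,i+2$, and zeros elsewhere. It has two properties.

- Its last $T-2$ rows form a triangular matrix with unit diagonal. By the Cauchy–Binet formula, $\det(B^\top B)\ge1$.
- It is a sum of three matrices, each with at most one nonzero entry per row and per column. By Lemma 1 these entries have absolute value at most 1. Hence $\|B\|_2\le3$.

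The space $\{a\in\mathbb R^T:\sum_j a_jp_j=0\}$ has dimension $T-2$. By Lemma 3, the columns of $B$ are a basis of it. Since $P$ and $Q$ are linear, the columns of $A$ lie in this space. So $A=BS$ for some matrix $S$.

If a vector $s$ has its first nonzero entry in row $j$, then so does $Bs$, and that entry of $Bs$ is $v_js_j$. Thus the first nonzero entry of column $i$ of $S$ is $1/v_i$, in row $i$. The rows of $S$ indexed by $I$ therefore form a triangular matrix, and Cauchy–Binet gives
$$\det(S^\top S)\ge\prod_{i\in I}v_i^{-2}. \tag{4}$$

Let the columns of $U$ be an orthonormal basis of the column space of $S$. Complete it to an orthogonal matrix $(U\;U')$, where $U'$ has $(T-2)-(T-r)=r-2$ columns. Fischer's inequality [7] says that the determinant of a positive definite matrix is at most the product of the determinants of two complementary diagonal blocks. Hence
$$1\le\det(B^\top B)\le\det(U^\top B^\top BU)\,\det(U'^\top B^\top BU')\le\det(U^\top B^\top BU)\cdot9^{\,r-2}.$$
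It follows that
$$\det(A^\top A)=\det(S^\top S)\,\det(U^\top B^\top BU)\ge9^{-r}\det(S^\top S). \tag{5}$$
Combining (3), (4) and (5) and taking square roots gives (2). □

**Theorem 1** $T\le\frac n4\log k+\frac n4\log(4+\log k)+3n$.

**Proof.** Feasible points are nonzero, so $k\ge1$. Let $r\le n$ be the rank of $x_1,\dots,x_T$. We may assume $T>n$, and we take $I$ from Lemma 4.

Each maximal interval of consecutive elements of $I$ is followed by one of the $r$ indices outside $I$. So at least $T-2r$ indices $i$ have both $i-1\in I$ and $i\in I$. For each of them, the product in (2) contains both $1/\alpha_i$ and $1/\beta_i$, and $1/(\alpha_i\beta_i)\ge4$. All remaining factors exceed 1. Thus
$$4^{T-2r}\le3^r(Tk/r)^{r/2}.$$
With $t=T/r$ this gives
$$t\le3+\tfrac14\log k+\tfrac14\log t. \tag{6}$$
Since $\log t\le t$, (6) implies $t\le4+\log k$. Substitute this into the last term of (6), multiply by $r$, and use $r\le n$. □

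**Theorem 2** *Some linear 0-1 program has a run of length $\frac14n\log n-O(n\log\log n)$.*

**Proof.** Let $q=\lfloor n/2\rfloor$. If $n$ is odd, one variable is fixed at 0. For $1\le a<q$ put
$$s_a=\max\{0,\lfloor\nu(a)-1-2\log\nu(a)\rfloor\}.$$
Then $t^22^t\le2^{\nu(a)-1}$ for $1\le t\le s_a$. Let $W$ consist of the points
$$x(a,t)=\big(y(a,t^22^t),\;y(a,2^t)\big),\qquad 1\le a<q,\quad1\le t\le s_a,$$
and let $c=(w_{R^2},0)$ and $d=(0,w_R)$.

Keep $n$ fixed and let $R\to\infty$. By Lemma 2, at $x(a,t)$ we have
$$P=R^{2a}(t^22^t+o(1)),\qquad Q=R^a(2^t+o(1)),\qquad P/Q=R^a(t^2+o(1)). \tag{7}$$
We call $a$ the *level* of the point. List the points in decreasing lexicographic order of $(a,t)$. For large $R$, both $P$ and $Q$ are positive, and the ratios strictly decrease along the list.

Let $\lambda$ be the ratio of $x(a,t)$. This point and the earlier ones have gain at most 0 at $\lambda$, and the later ones have positive gain. We claim that the next point of the list is the only one with the largest gain.

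*Case $t\ge2$.* For $1\le l<t$, the gain of $x(a,t-l)$ is
$$R^{2a}\big(2^t\cdot l\,2^{-l}\,(2t-l)+o(1)\big).$$
For $l\ge2$ we have $l2^{-l}\le\frac12$ and $2t-l<2t-1$. So the leading coefficient is largest at $l=1$ only. Points of lower levels have gain $O(R^{2a-1})$.

*Case $t=1$.* Every later point $x(a',t')$ has $a'<a$, and its gain is $R^{a+a'}(2^{t'}+o(1))$. This is largest for the greatest $a'$ and then the greatest $t'$, which is the next point.

There are finitely many comparisons, so one large $R$ satisfies all of them. The run from the first point then visits all of $W$. By Lemma 2,
$$|W|=\sum_as_a\ge\frac q2\log q-O(q\log\log q)=\frac14n\log n-O(n\log\log n).\qquad\square$$

**Corollary 2.2** *The look-ahead method can take $\Omega(n\log n)$ iterations.*

**Proof.** Repeat the last construction with $x(a,t)=(y(a,8^t),y(a,2^t))$ for $1\le t\le(\nu(a)-1)/3$. By Lemma 2 there are $\Omega(n\log n)$ points. Their ratios are $R^a(4^t+o(1))$.

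At the ratio of $x(a,t)$, the gain of $x(a,t-l)$ is $R^{2a}(8^t2^{-l}(1-4^{-l})+o(1))$. The factor $2^{-l}(1-4^{-l})$ equals $\frac38$ for $l=1$ and is below $\frac14$ for $l\ge2$. Lower levels are handled as before. So Algorithm 1 again visits every point.

Each ratio in this run is less than half of the preceding one. Every look-ahead value $2\lambda'-\lambda$ is therefore negative. All gains are negative there, because $P,Q>0$ on $W$. So every look-ahead step is rejected, and the method follows the same run. □

**Lemma 5 (slow denominators)** *If $d\ge0$, then $\sum_{i=1}^{T-1}(1-\beta_i)\le2n$.*

**Proof.** Every coordinate $j$ equal to 1 in $x_i$ has $d_j\le g_i$. Hence $g_i\le\sum_{j:\,0<d_j\le g_i}d_j$, and
$$1-\beta_i=g_i\,\frac{g_i-g_{i+1}}{g_i^2}\le\sum_{j:\,0<d_j\le g_i}d_j\,\frac{g_i-g_{i+1}}{g_i^2}.$$
Fix a coordinate $j$ that occurs in one of these sums, and let $l\le T-1$ be the last index with $g_l\ge d_j$. The sequence $g_1,g_2,\dots$ decreases, so
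$$\sum_{i=1}^{l}\frac{g_i-g_{i+1}}{g_i^2}\le\sum_{i=1}^{l-1}\Big(\frac1{g_{i+1}}-\frac1{g_i}\Big)+\frac1{g_l}\le\frac2{g_l}\le\frac2{d_j}.$$
Each coordinate thus contributes at most 2. □

**Theorem 3** $T^+(n)=(\frac12+o(1))\,n\log n/\log\log n$.

**Proof.** *Upper bound.* Assume $T>n$. Take $I$ from Lemma 4 with $k=n$, and let $s=|I|\ge T-n$. Lemmas 1 and 5 give $\sum_{i\in I}\alpha_{i+1}\le2n$, and hence $\prod_{i\in I}\alpha_{i+1}\le(2n/s)^s$.

We now use (2) and discard the factors $1/\beta_i>1$. Since $T>n\geq r$, the right side of (2) increases with $r$ up to $r=n$. Since $T=O(n\log n)$ by Theorem 1, we obtain
$$s\log\frac s{2n}\le n\log3+\frac n2\log T=\Big(\frac12+o(1)\Big)n\log n .$$
Either $s\le n\log n/(\log\log n)^2$, or $\log(s/2n)\ge(1-o(1))\log\log n$. In both cases $T\le s+n$ satisfies the claimed bound.

*Lower bound.* Let $n$ be large, $m=\lfloor n/\log\log n\rfloor$ and $q=n-m$. Let $K\ge4$ be a power of two with $\log n\le K<2\log n$. We build a list of denominators and a list of numerators.

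For the denominators, list in decreasing order $g_0>g_1>\cdots$ the integers $\mu2^e$ with $K\le\mu<2K$ and $0\le e<m-\log K$. Their number is
$$K(m-\log K)\ge(1-o(1))\frac{n\log n}{\log\log n}.$$
Each is below $2^m$. Let $z_i\in\{0,1\}^m$ be the binary expansion of $g_i$. Consecutive terms satisfy $1+\frac1{2K}<g_i/g_{i+1}\le1+\frac1K$, so
$$\frac{g_{i+1}-g_{i+2}}{g_i}>\frac1{2K}\Big(1+\frac1K\Big)^{-2}>\frac3{10K}. \tag{8}$$

For the numerators, list the vectors $y(a,(4K)^t)$ with $1\le a<q$ and $0\le t\le(\nu(a)-1)/\log(4K)$, in decreasing lexicographic order of $(a,t)$. Call them $y_0,y_1,\dots$. By Lemma 2 their number is at least
$$\frac{\frac q2\log q-2q}{\log(4K)}=\Big(\frac12-o(1)\Big)\frac{n\log n}{\log\log n}.$$
Put $P_i=w_R\cdot y_i$. As $R\to\infty$, each quotient $P_{i+1}/P_i$ tends to $1/(4K)$ or to 0. Fix $R$ so that
$$0<P_{i+1}<\frac3{10K}\,P_i\quad\text{for all } i. \tag{9}$$

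Let $W$ consist of the points $x_i=(y_i,z_i)$, continuing until one list ends. Take $c=(w_R,0)$ and $d=(0,(1,2,\dots,2^{m-1}))$. By (9) and $g_i/g_{i+1}\le1+1/K$, the ratios $\lambda_i=P_i/g_i$ strictly decrease. So at $\lambda_i$ exactly the points after $x_i$ have positive gain.

By (8) and (9), $P_{i+1}<\lambda_i(g_{i+1}-g_{i+2})$. For $j\ge i+2$ this gives
$$G_{\lambda_i}(x_j)<\lambda_ig_{i+2}<\lambda_ig_{i+1}-P_{i+1}=G_{\lambda_i}(x_{i+1}).$$
Hence the run from $x_0$ visits all of $W$. It is determined by finitely many strict inequalities, so it is unchanged when the zero entries of $d$ are replaced by a small enough positive number. □

**Theorem 4** *For fixed degree $D$, the greatest length of a run is $\Theta(n^D\log n)$.*

**Proof.** Map each $x$ to the 0-1 vector of its multilinear monomials of degree at most $D$, including the constant. This turns a run into a run of a linear program in $O(n^D)$ variables. Theorem 1 gives the upper bound.

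For the lower bound let $q=\lfloor n/(D+1)\rfloor$. Use $2q$ variables $x$ as in Theorem 2, with the same $c$ and $d$, and $D-1$ further blocks of $q$ variables. Number the ways of choosing one variable from each further block by $\sigma=0,\dots,q^{D-1}-1$. Let $\xi_\sigma$ be the product of the chosen variables, and put
$$P=\sum_\sigma R^{2q\sigma}\,\xi_\sigma\,(c\cdot x),\qquad Q=\sum_\sigma R^{q\sigma}\,\xi_\sigma\,(d\cdot x).$$
A feasible point has $x=x(a,t)$, exactly one 1 in each further block, and all unused variables at 0. If it selects $\sigma$, then (7) holds with the level $a$ replaced by $q\sigma+a$. Distinct pairs $(\sigma,a)$ give distinct levels, so the argument following (7) applies unchanged. The run visits $q^{D-1}\sum_as_a=\Omega(n^D\log n)$ points. □

**Theorem 5** *For odd $n\ge3$, some cut function and vertex weights give a run of length $(n^2-1)/4$.*

**Proof.** Let $n=2\ell+1$ and $T=\ell(\ell+1)=(n^2-1)/4$. The vertices are

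- $s$, of weight $T+1$;
- $a_1,\dots,a_\ell$, each of weight 1;
- $b_1,\dots,b_\ell$, each of weight $-(\ell+1)$.

The arcs $e_1,\dots,e_T$ are listed in $\ell$ groups, where group $j$ is
$$(a_1,b_j),\ \dots,\ (a_\ell,b_j),\ (s,b_j).$$
Arc $e_t$ has capacity $\varepsilon^t$, for a small $\varepsilon>0$. Call a set *$t$-closed* if none of $e_1,\dots,e_t$ leaves it.

For $0\le t\le T$, write $t=(j-1)(\ell+1)+i$ with $0\le i\le\ell$, and put
$$S_t=\{s\}\cup\{b_1,\dots,b_{j-1}\}\cup\{a_{i+1},\dots,a_\ell\}.$$
This set is $t$-closed and has weight $M_t=T+1+\ell-t>\ell$.

It is the only $t$-closed set of maximum weight. Indeed, a set without $s$ has weight at most $\ell$. A $t$-closed set with $s$ contains $b_1,\dots,b_{j-1}$. If it contains another $b$-vertex, its weight is at most $T+1+\ell-j(\ell+1)<M_t$. If it does not, it omits $a_1,\dots,a_i$, and $S_t$ is the unique heaviest such set.

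Let $t<T$. Since $M_{t+1}<M_t$, the arc $e_{t+1}$ leaves $S_t$. As $\varepsilon\to0$ we therefore have
$$P(S_t)=\varepsilon^{t+1}(1+O(\varepsilon)),\qquad\lambda_t=P(S_t)/M_t .$$
Consider the gain of a set $S$ at $\lambda_t$.

- If $S$ is not $t$-closed, then $P(S)\ge\varepsilon^t$, and the gain is negative for small $\varepsilon$.
- If $S$ is $t$-closed but not $(t+1)$-closed, the gain is at most $\lambda_tM_t-\varepsilon^{t+1}=O(\varepsilon^{t+2})$.
- If $S$ is $(t+1)$-closed, the gain is $\varepsilon^{t+1}(Q(S)/M_t+O(\varepsilon))$.

For small $\varepsilon$, the largest gain is thus positive and is attained only by the heaviest $(t+1)$-closed set, which is $S_{t+1}$. Hence $S_0,S_1,\dots,S_T$ is a run. □
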